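\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal A}
\newcommand{\J}{\mathcal J}
\newcommand{\K}{\mathcal K}
\newcommand{\bb}{\mathbf b}
\newcommand{\BB}{\mathbf B}
\newcommand{\ent}{\operatorname{ent}}
\newcommand{\re}{\operatorname{Re}}

\title{Chaos and Nonuniqueness Caused by the Safety Switch in a Reaction-Diffusion Model of Cancer Treatment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we consider the model of Morgan, Tang and Yin, in which a drug enters a tissue through its surface and a switch of width $\delta$ stops the injection when normal cells become scarce. We take constant coefficients and a ball-shaped tissue. Near a steady state at the switching level which satisfies two spectral conditions, a periodic on-off dosage is shown to produce chaos for every sufficiently narrow switch: each pattern of withheld doses without two in a row occurs. The conditions are verified when the drug is toxic enough to trigger the switch and either the ball is small or the switching level is near the carrying capacity. For such tissues and switches of slope $O(1/\delta)$, the largest entropy of radial solutions, over periodic dosages below a fixed large bound, has the exact order $\delta^{-2/3}$. For $\delta=0$ we show, on every ball and under the toxicity condition alone, that one smooth initial state and one bounded dosage can give a continuum of solutions.
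\end{abstract}

\section{Introduction}

Chemotherapy damages healthy tissue along with the tumor, so a treatment has to be interrupted when too few normal cells remain. Mathematical models of this balance follow the concentrations $N,T,I,U$ of normal cells, tumor cells, immune cells and the drug. An ODE model was studied by De Pillis--Radunskaya \cite{DR03}. Diffusion was included by Ansarizadeh--Singh--Richards \cite{ASR17} in one space dimension and by Yin \cite{Yin22} in any dimension.

\medskip
Recently, Morgan--Tang--Yin \cite{MTY24} built the interruption into the model. Their drug crosses the surface $S$ of the tissue at the rate
\[ d_4\nabla_\nu U=v\,H(N-a_0), \]
where $v$ is the prescribed dosage, $a_0$ is a safety level, and the $C^1$ switch $H$ rises from $0$ to $1$ on a short interval $[0,\delta]$. They obtained a unique bounded global solution, a maximal attractor and an optimal dosage. The model is meant for periodic injections, but their decay results assume $v\to0$. Liu--Yin \cite{LY26} placed the same smooth switch in the interior, proved well-posedness and simulated pulsed schedules. Two questions remain. Does a periodic dosage lead to a periodic regime? And is the smoothing of the switch only a convenience, so that the theory survives as $\delta\to0$?

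\medskip
In this paper we answer both questions in the negative, with constant coefficients on a ball. Near a steady state at the level $a_0$ which satisfies two spectral conditions, one periodic dosage makes the system chaotic for all sufficiently narrow switches, whatever their shape (Theorem \ref{thm:chaos}). Such states exist both with and without a tumor (Lemma \ref{lem:states}). The concentrations fluctuate only slightly, but whole doses are withheld in any prescribed pattern without two in a row. For a period of order $\delta^{2/3}$, the entropy and the exponential rate at which solutions separate are at least $c\delta^{-2/3}$. For switches of slope $O(1/\delta)$ we prove matching upper bounds: for the rate on any $C^2$ domain, and for the entropy among radial solutions (Theorem \ref{thm:upper}). Finally, uniqueness fails for the Heaviside switch whenever the drug is toxic enough to trigger it (Theorem \ref{thm:ideal}).

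\medskip
The exponent has a simple origin. On $S$, the drug concentration is roughly a half-order time integral of the flux, and the loss of normal cells is a further integral of the drug. The feedback loop therefore has order $3/2$, and it moves $N$ by $\delta$ in a time $\delta^{2/3}$.

\medskip
Chaos in a tumor-immune ODE model was observed by Itik--Banks \cite{IB10}. There it comes from the interaction of the cells, while ours comes from the switch. Finite-dimensional relay systems can have complicated dynamics \cite{BJV01}, and nonunique solutions when the order is three \cite{PHN03}. The closest precedent for Theorem \ref{thm:ideal} is due to Stewart \cite{Ste14}, who found nonuniqueness for convolution complementarity problems of order strictly between one and two. Those problems have an inhomogeneous term at one's disposal. Here we start from a steady state of a nonlinear system and choose only an on-off dosage. Our proofs use Kaluza's sign argument for reciprocal series \cite{Kal28} (see \cite{FL24} for variable steps), the stretching of paths behind topological horseshoes \cite{KY01,PZ04}, and the idea of determining nodes \cite{FT84}. The versions we need are proved below.

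\medskip
Section \ref{sec2} describes the model and reduces its response to pulses to a scalar recurrence. Section \ref{sec3} contains the three theorems, and Section \ref{sec4} some closing remarks. Two lemmas are proved in the appendices.

\section{The Mathematical Model}\label{sec2}

Let $\Omega\subset\mathbb R^n$ be a bounded domain with $C^2$ boundary $S$. With constant coefficients, the system of \cite{MTY24} for $Z=(N,T,I,U)$ reads
\begin{equation}\label{sys}
\left\{\begin{aligned}
N_t&=d_1\Delta N+r_1N(1-b_1N)-c_4TN-a_3(1-e^{-U})N,\\
T_t&=d_2\Delta T+r_2T(1-b_2T)-c_2IT-c_3TN-a_2(1-e^{-U})T,\\
I_t&=d_3\Delta I+r_3I(1-b_3I)+s_0+\frac{\rho IT}{\alpha+T}-c_1IT-k_1I-a_1(1-e^{-U})I,\\
U_t&=d_4\Delta U-k_2U,\\
&\nabla_\nu N=\nabla_\nu T=\nabla_\nu I=0,\qquad d_4\nabla_\nu U=g\quad\text{on }S,
\end{aligned}\right.
\end{equation}
where the flux is given by
\begin{equation}\label{fb}
g=v\,H(N-a_0).
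\end{equation}
The following hypotheses are in force unless we say otherwise.
\begin{enumerate}[label=(\textbf{H\arabic*}),ref=\textbf{H\arabic*}]
\item\label{H1} All coefficients are positive constants, and $a_0<1/b_1$.
\item\label{H2} The dosage satisfies $0\le v\le\bar v$. The switch $H\in C^1(\mathbb R)$ is nondecreasing, equals $0$ on $(-\infty,0]$ and equals $1$ on $[\delta,\infty)$. We call $\delta$ its width.
\item\label{H3} $\Omega$ is a ball of radius $R$, the dosage and the flux depend only on $t$, and solutions are radial.
\end{enumerate}

Solutions are nonnegative bounded weak solutions, and $\|\cdot\|$ is the norm of $L^\infty(\Omega)$. For bounded nonnegative data, \eqref{sys}--\eqref{fb} has a unique global solution, which is uniformly bounded \cite[Theorem 2.3, Proposition 2.4]{MTY24}. We also use \eqref{sys} with a prescribed flux $0\le g\le\bar v$. Then $U$ solves a linear problem and $(N,T,I)$ a semilinear system with logistic bounds, so the solution is global and Lipschitz in $g\in L^\infty$ on bounded time intervals. Standard smoothing estimates for analytic semigroups on $C(\bar\Omega)$ are used freely \cite{Lun95}.

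\subsection{Steady states at the switching level}

Let $e_j$ be the orthonormal radial Neumann eigenfunctions of $-\Delta$, with eigenvalues $0=\lambda_0<\lambda_1<\cdots$, and put $\gamma_j=|S|(e_j|_S)^2>0$. Changing the flux by $u(t)$ changes $U|_S$ by $J*u$, where
\[ J(t)=\sum_{j\ge0}\gamma_je^{-(k_2+d_4\lambda_j)t},\qquad \J(t):=\int_0^tJ(s)\,ds. \]
The kernel $J$ is positive, decreasing, log-convex and integrable, and $\J$ is concave. Moreover (see Appendix \ref{appA}),
\begin{equation}\label{J}
J(t)\sim(\pi d_4t)^{-1/2}\quad\text{as }t\to0 .
\end{equation}
In particular,
\begin{equation}\label{holder}
|J*u(t+h)-J*u(t)|\le2\J(h)\sup|u|\le Ch^{1/2}\sup|u|.
\end{equation}
We write $\psi_\mu$ for the radial solution of $\Delta\psi=\mu^2\psi$ with $\psi|_S=1$.

\begin{definition}\label{def:state}
A threshold state is a steady state $Z_*=(N_*,T_*,I_*,U_*)$ of \eqref{sys} with a constant flux $g_*>0$ and $N_*|_S=a_0$. Let $\BB(x)$ be the Jacobian at $Z_*$ of the first three reaction terms with respect to $(N,T,I)$. With Neumann conditions, set
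\[ D=\operatorname{diag}(d_1,d_2,d_3),\qquad \A=D\Delta+\BB,\qquad \bb=e^{-U_*}(a_3N_*,a_2T_*,a_1I_*),\]
\[ G(\lambda)=\big[(\lambda-\A)^{-1}(\bb\psi_\mu)\big]_1\Big|_S,\qquad \mu^2=(\lambda+k_2)/d_4 .\]
The state is called regular if the half-plane $\re\lambda\ge0$ contains neither spectrum of $\A$ nor zeros of $G$. If $T_*=0$, we work in the invariant set $T=0$ and delete the $T$-component.
\end{definition}

The function $-G$ is the linearized transfer function from $U|_S$ to $N|_S$. The next lemma, proved in Appendix \ref{appB}, supplies examples.

\begin{lemma}\label{lem:states}
Assume the toxicity condition
\begin{equation}\label{tox}
a_3>r_1(1-b_1a_0).
\end{equation}
Then there is a threshold state with $T_*=0$. It is regular if $R$ is sufficiently small, or if $a_0$ is sufficiently close to $1/b_1$, the other data being fixed. If $r_2>a_2$, then in each of these two regimes there is also a regular threshold state with $T_*>0$, provided $c_2,c_3,c_4$ are sufficiently small.
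\end{lemma}

From now on we fix a threshold state. We put $\bar t=\infty$ if it is regular and $\bar t=1$ otherwise, and
\[ y=N|_S-a_0,\qquad w=(U-U_*)|_S,\qquad \kappa=\frac{\sqrt{d_4}}{\sqrt{d_1}+\sqrt{d_4}}\;\bb_1|_S>0 .\]
By $|f|_t$ we denote the supremum of $|f|$ from the initial time up to $t$. The following lemma says that $y'\approx-\kappa w$ for fast oscillations. It is proved in Appendix \ref{appA}.

\begin{lemma}\label{lem:surface}
For every $\bar v$ and $\eps>0$ there are $\eta,C_\eps>0$ with the following property. Let $Z$ solve \eqref{sys} with $Z(0)=Z_*$ and a flux $0\le g\le\bar v$. As long as $t<\bar t$ and $|w|_t\le\eta$, the function $y$ is $C^1$ and
\[ \|Z(t)-Z_*\|\le C|w|_t,\qquad |y'(t)+\kappa w(t)|\le\eps|w|_t+C_\eps|y|_t .\]
\end{lemma}

\subsection{The response to a pulsed dosage}

A \emph{$\sigma$-grid} is a sequence $t_0<t_1<\cdots$ whose steps $\tau_k=t_{k+1}-t_k$ satisfy
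\[ \tau_k\le\sigma,\qquad \tau_k\le\tau_{k+1}\le(1+\sigma)\tau_k .\]
For $0<\theta\le1/2$ let $E_k=[t_k,t_{k+1}]$ and $P_k=[t_k,t_k+\theta\tau_k]$. The \emph{pulsed dosage} of the grid is
\begin{equation}\label{dose}
v=5g_*/\theta\ \text{ on }\textstyle\bigcup_kP_k,\qquad v=0\ \text{ elsewhere.}
\end{equation}
For a flux $0\le g\le v$ we define
\[ h_k=g_*\J(\tau_k),\qquad Y_k=\frac{y(t_k)}{\kappa\tau_kh_k},\qquad m_k=\frac1{g_*\tau_k}\int_{P_k}g\,dt\in[0,5]. \]
Thus $h_k$ is nondecreasing and of order $\tau_k^{1/2}$, and $m_k/5$ is the fraction of the $k$-th dose that is delivered. The recurrence for $Y_k$ involves the following numbers.

\begin{lemma}\label{lem:kaluza}
Let $q_i=\sqrt{i+1}-\sqrt i$, and define $p_i$ by $q_l=\sum_{i=1}^lp_iq_{l-i}$ for $l\ge1$. Then $\sqrt2-1=p_1\ge p_2\ge\cdots\ge0$ and $\sum_ip_i=1$. Hence the numbers $\beta_i=p_{i-1}-p_i$, $i\ge2$, are nonnegative and have sum $\sqrt2-1$.
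\end{lemma}
\begin{proof}
Since $q_i=\frac12\int_i^{i+1}t^{-1/2}dt$ and $t^{-1/2}$ is a positive mixture of decaying exponentials, the $q_i$ are the moments of a probability measure on $[0,1]$. In the $L^2$ space of this measure, let $X$ be multiplication by the variable and $\Pi$ the projection onto the orthogonal complement of the constants. In $q_l=\langle X^l1,1\rangle$, insert $\Pi+(1-\Pi)$ between the factors and sort the terms by the first occurrence of $1-\Pi$. This gives
\[ p_i=\big\langle(\Pi X\Pi)^{i-2}\Pi X1,\Pi X1\big\rangle,\qquad i\ge2 .\]
These numbers are nonnegative and nonincreasing because $0\le\Pi X\Pi\le1$. Also $p_2\le q_2\le q_1=p_1$. Finally $1-\sum p_iz^i=(\sum q_iz^i)^{-1}\to0$ as $z\uparrow1$.
\end{proof}

\begin{lemma}\label{lem:rec}
There are an absolute constant $\theta$ and a number $\sigma>0$, depending on the threshold state, with the following property. Take a $\sigma$-grid, and let $Z$ solve \eqref{sys} with $Z(t_0)=Z_*$ and any flux $0\le g\le v$. Suppose that $t_{k+1}<t_0+\bar t$ and $|Y_j|\le2$ for all $j\le k$. Then $\|Z-Z_*\|\le C\tau_k^{1/2}$ on $E_k$, and the following hold.
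\begin{enumerate}[label={\rm(\roman*)}]
\item $|y(t)-y(t_k)|\le\kappa\tau_kh_k/40$ on $P_k$.
\item $y'(t)\le\kappa h_k\theta^{-1/2}\big(10^{-4}-m(t)/3\big)$ on $P_k$, where $m(t)=(g_*\tau_k)^{-1}\int_{t_k}^tg$.
\item For some $f_k\in[0.4,1.6]$,
\begin{equation}\label{rec}
Y_{k+1}=\sqrt2\,Y_k-\sum_{i=2}^k\beta_iY_{k+1-i}+f_k-m_k .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
In this proof $C$ and $O(\cdot)$ stand for absolute constants. We choose $\theta$ first and $\sigma$ last. By $o(1)$ we mean a quantity which tends to $0$ with $\sigma$, uniformly in the grid, the flux and $k$. Let $\bar w_k$ be the mean of $w$ over $E_k$.

\medskip
\emph{Step 1. Bounds for $w$ and $y'$.} On $E_k$ write $w=w^{\rm old}+w^{\rm new}$, where $w^{\rm new}(t)=\int_{t_k}^tJ(t-s)g(s)ds$. By \eqref{J}, for small $\sigma$,
\[ 0\le w^{\rm new}\le 5g_*\theta^{-1}\J(\theta\tau_k)\le6\theta^{-1/2}h_k .\]
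The mean of $w^{\rm new}$ is at most $5h_k$, and $w^{\rm new}(t_{k+1})\le5g_*\tau_kJ(\tau_k/2)\le10h_k$. The other part,
\[ w^{\rm old}(t)=\int_{t_0}^{t_k}J(t-s)g(s)\,ds-g_*\J(t-t_0), \]
decreases from the value $w(t_k)$. The function $K(r)=J(r)-J(r+\tau_k)$ is nonincreasing, and $t_k-s\ge(t_k-t_j)/2$ for $s\in P_j$, $j<k$. So the total decrease on $E_k$ is at most
\[ \sum_{j<k}5g_*\tau_jK\Big(\frac{t_k-t_j}2\Big)+h_k\le5g_*\int_0^\infty K(r/2)\,dr+h_k=11h_k .\]
Consequently $w(t_k)$, $\bar w_k$ and $w(t_{k+1})$ differ from each other by at most $22h_k$. None of this uses the hypothesis on the $Y_j$.

We now argue by induction on $k$, assuming that $|\bar w_j|\le5h_j$ for $j<k$. Since $w(t_0)=0$, we get $|w(t_j)|\le27h_j$ for $j\le k$. Hence
\begin{equation}\label{wb}
|w^{\rm old}|+|\bar w_k|\le Ch_k\ \text{ on }E_k,\qquad |w|_{t_{k+1}}\le C\theta^{-1/2}h_k .
\end{equation}
For any fixed $\eps\le\kappa$, Lemma \ref{lem:surface} therefore applies up to $t_{k+1}$ when $\sigma$ is small. It gives the bound for $Z-Z_*$, and also
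\[ |y|_{t_{k+1}}\le2\kappa\tau_kh_k+\tau_k\big(2\kappa|w|_{t_{k+1}}+C_\eps|y|_{t_{k+1}}\big). \]
If $\sigma C_\eps\le1/2$, then $|y|_{t_{k+1}}\le C\kappa\theta^{-1/2}\tau_kh_k$. Taking $\eps$ to be a small multiple of $\kappa\theta^{3/2}$, and then $\sigma$ small, we obtain
\begin{equation}\label{yw}
|y'+\kappa w|\le\theta\kappa h_k\quad\text{on }E_k .
\end{equation}
Average this over $E_k$, and note that $1\le\tau_{k+1}h_{k+1}/(\tau_kh_k)\le(1+\sigma)^2$. We find that $|Y_{k+1}|\le C$ and
\begin{equation}\label{wY}
\bar w_k=-h_k\big(Y_{k+1}-Y_k+O(\theta)+o(1)\big).
\end{equation}
If also $|Y_{k+1}|\le2$, then $|\bar w_k|\le(2(1+\sigma)^2+2+\theta)h_k\le5h_k$, which continues the induction.

By \eqref{wb} and \eqref{yw}, $y$ varies by at most $C\theta^{1/2}\kappa\tau_kh_k$ on $P_k$. This proves (i) for small $\theta$. On $P_k$ we also have
\[ w^{\rm new}(t)\ge J(\theta\tau_k)g_*\tau_km(t)\ge\tfrac13\theta^{-1/2}h_km(t),\qquad y'\le\kappa(Ch_k-w^{\rm new}), \]
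which proves (ii) for small $\theta$.

\medskip
\emph{Step 2. Replacing pulses by point masses.} For $j\le k$ let $q_{k,j}$ be the mean of $J(t-t_j)$ over $t\in E_k$, so that $q_{k,k}g_*\tau_k=h_k$. We claim that
\begin{equation}\label{point}
\bar w_k=\sum_{j\le k}q_{k,j}g_*\tau_j(m_j-1)+\chi_k,\qquad
-\tfrac16-5\theta-o(1)\le\frac{\chi_k}{h_k}\le\tfrac13+5\theta+o(1).
\end{equation}
Here $\chi_k$ is the error made by moving the mass of $g-g_*$ in each $E_j$ to the point $t_j$. For $j<k$, $s\in E_j$ and $t\in E_k$, convexity gives
\[ 0\le J(t-s)-J(t-t_j)\le\frac{s-t_j}{\tau_j}\big(J(t-t_{j+1})-J(t-t_j)\big). \]
The brackets on the right add up to at most $J(t-t_k)$, and $\tau_j\le\tau_k$. So in the cells $j<k$, the term $g$ contributes to $\chi_k$ an amount in $[0,5\theta h_k]$, and the term $-g_*$ an amount in $[-h_k/2,0]$. In the cell $E_k$, the term $g$ contributes
\[ \frac1{\tau_k}\int_{P_k}g(s)\big(\J(t_{k+1}-s)-\J(\tau_k)\big)ds\in[-5\theta h_k,0] \]
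by concavity, and the term $-g_*$ contributes $h_k-g_*\tau_k^{-1}\int_0^{\tau_k}\J=(\frac13+o(1))h_k$. This proves \eqref{point}.

\medskip
\emph{Step 3. Inversion.} Define $p_{k,j}$ successively for $j=k-1,\dots,0$ by
\begin{equation}\label{pkj}
q_{k,j}=\sum_{i=j}^{k-1}p_{k,i}\,q_{i,j}.
\end{equation}
Clearly $p_{k,k-1}>0$. By log-convexity, $J(t-t_j)/J(t-t_{j+1})$ is nondecreasing for $t>t_{j+1}$, so $q_{i,j}/q_{i,j+1}$ is nondecreasing in $i>j$. If $p_{k,i}\ge0$ for $i>j$, it follows that
\[ \sum_{i=j+1}^{k-1}p_{k,i}q_{i,j}\le\frac{q_{k,j}}{q_{k,j+1}}\sum_{i=j+1}^{k-1}p_{k,i}q_{i,j+1}=q_{k,j}. \]
Thus all $p_{k,j}$ are nonnegative. Since $q_{i,0}\ge q_{k,0}$, the case $j=0$ of \eqref{pkj} gives $\sum_jp_{k,j}\le1$. By \eqref{point} and \eqref{pkj},
\begin{equation}\label{inv}
\Big|\bar w_k-\sum_{j<k}p_{k,j}\bar w_j-h_k(m_k-1)\Big|=\Big|\chi_k-\sum_{j<k}p_{k,j}\chi_j\Big|\le\big(\tfrac12+10\theta+o(1)\big)h_k .
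\end{equation}
When $j\le i\le k$ and $k-j$ is bounded, \eqref{J} gives $q_{i,j}/q_{k,k}=q_{i-j}+o(1)$ and $h_j/h_k=1+o(1)$. Hence $p_{k,k-i}=p_i+o(1)$ for each fixed $i\le k$. The tails are uniformly small because $\sum_jp_{k,j}\le1=\sum_ip_i$, and so
\[ \sum_{i=1}^k\big|p_{k,k-i}\,h_{k-i}/h_k-p_i\big|=o(1). \]
Inserting \eqref{wY} into \eqref{inv}, we arrive at
\[ Y_{k+1}-Y_k-\sum_{i=1}^kp_i(Y_{k+1-i}-Y_{k-i})=f_k-m_k,\qquad |f_k-1|\le\tfrac12+O(\theta)+o(1). \]
Since $Y_0=0$ and $1+p_1=\sqrt2$, this is \eqref{rec} for small $\theta$ and $\sigma$.
\end{proof}

We keep these values of $\theta$ and $\sigma$. A \emph{pattern} is a set $\Sigma$ of integers which contains no two consecutive ones.

\begin{proposition}\label{prop:shoot}
Take a $\sigma$-grid, its pulsed dosage, and a switch of width $\delta\le\kappa\tau_0h_0/40$. For $\xi\in[0,1]$ let $Z^\xi$ start from $Z_*$ at $t_0$, with the flux $\xi v$ on $E_0$ and the flux \eqref{fb} for $t\ge t_1$. Then for every pattern $\Sigma\subset\{1,2,\dots\}$ there is $\xi$ such that, whenever $t_{k+1}<t_0+\bar t$,
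\begin{equation}\label{code}
\begin{aligned}
-2\le Y_k\le-\tfrac15\quad&\text{and}\quad m_k=0&&\text{if }k\in\Sigma,\\
|Y_k|\le\tfrac1{20}\quad&\text{and}\quad m_k\ge\tfrac15&&\text{if }k\notin\Sigma .
\end{aligned}
\end{equation}
\end{proposition}
\begin{proof}
Each $Y_k$ is continuous in $\xi$. Suppose that $-2\le Y_j\le\frac1{20}$ for $j\le k$. Then Lemmas \ref{lem:kaluza} and \ref{lem:rec} give
\begin{equation}\label{rec2}
Y_{k+1}=\sqrt2\,Y_k+\tilde f_k-m_k,\qquad 0.37\le\tilde f_k\le2\sqrt2-0.4 .
\end{equation}
For $k\ge1$, Lemma \ref{lem:rec}(i) and the bound on $\delta$ give in addition
\begin{equation}\label{ends}
Y_k=\tfrac1{20}\ \Longrightarrow\ m_k=5,\qquad Y_k\le-\tfrac1{20}\ \Longrightarrow\ m_k=0 .
\end{equation}

For the indices $k\notin\Sigma$ we construct nested closed intervals $\Xi_k\subset[0,1]$ with two properties. First, on $\Xi_k$ each $Y_j$ with $j\le k$ lies in $[-2,-\frac1{20}]$ if $j\in\Sigma$ and in $[-\frac1{20},\frac1{20}]$ if $j\notin\Sigma$. Second, $m_k$ takes both values $0$ and $5$ on $\Xi_k$. We begin with $\Xi_0=[0,1]$, where $Y_0=0$ and $m_0=5\xi$.

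Given $\Xi_k$, formula \eqref{rec2} shows that $Y_{k+1}>0.29$ where $m_k=0$, and $Y_{k+1}<-2$ where $m_k=5$. If $k+1\notin\Sigma$, let $\Xi_{k+1}$ be a subinterval which $Y_{k+1}$ maps onto $[-\frac1{20},\frac1{20}]$.

If $k+1\in\Sigma$, first take a subinterval which $Y_{k+1}$ maps onto $[-2,-\frac1{20}]$. There $m_{k+1}=0$. By \eqref{rec2}, $Y_{k+2}\le-0.4$ where $Y_{k+1}=-2$, and $Y_{k+2}>0.29$ where $Y_{k+1}=-\frac1{20}$. Since $k+2\notin\Sigma$, we let $\Xi_{k+2}$ be a further subinterval which $Y_{k+2}$ maps onto $[-\frac1{20},\frac1{20}]$. In both cases \eqref{ends} gives the second property.

Choose $\xi$ in all the intervals constructed. If $\bar t<\infty$, the construction is stopped at the last node before $t_0+\bar t$. The two remaining inequalities in \eqref{code} follow from \eqref{rec2} and $Y_{k+1}\le\frac1{20}$: we get $\sqrt2\,Y_k\le-0.32$ for $k\in\Sigma$, and $m_k\ge0.32-\sqrt2/20$ for $k\notin\Sigma$.
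\end{proof}

\section{Chaos, its sharp rate, and loss of uniqueness}\label{sec3}

We say that a solution \emph{realizes} a pattern $\Sigma$ if the $k$-th dose is entirely withheld for $k\in\Sigma$, while at least $1/25$ of it is delivered for $k\notin\Sigma$.

Let $\K$ be the set of radial solutions of \eqref{sys}--\eqref{fb} which are defined and bounded for all $t\in\mathbb R$. Let $\mathcal N(t,\eps)$ be the largest number of elements of $\K$ with mutual distances at least $\eps$ in $L^\infty(\Omega\times(0,t))$, and put
\[ \ent(v,H)=\lim_{\eps\to0}\limsup_{t\to\infty}\frac1t\log\mathcal N(t,\eps). \]
For a periodic dosage, this is the topological entropy per unit time on the radial part of the maximal attractor.

\subsection{Chaos under a periodic dosage}

Let $\phi=(1+\sqrt5)/2$, and let $v_\tau$ be the $\tau$-periodic dosage \eqref{dose} with $t_k=k\tau$, $k\in\mathbb Z$.

\begin{theorem}\label{thm:chaos}
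Assume \eqref{H1}--\eqref{H3}, and let $Z_*$ be a regular threshold state. There are $\sigma,c_*,C>0$ such that the following hold for the dosage $v_\tau$ with any $\tau\le\sigma$, and for every switch of width $\delta\le c_*\tau^{3/2}$.
\begin{enumerate}[label={\rm(\alph*)}]
\item Every pattern $\Sigma\subset\mathbb Z$ is realized by a solution $Z\in\K$ with $\sup_t\|Z(t)-Z_*\|\le C\tau^{1/2}$.
\item $\ent(v_\tau,H)\ge\tau^{-1}\log\phi$.
\item Suppose that $M,\Lambda\ge0$ and that $\|Z(t)-\tilde Z(t)\|\le Me^{\Lambda t}\|Z(0)-\tilde Z(0)\|$ for all $t\ge0$ and all solutions which stay within distance $1$ of $Z_*$. Then $\Lambda\ge\tau^{-1}\log\phi$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{J}, we can choose $c_*$ so that Proposition \ref{prop:shoot} applies. For $l\notin\Sigma$, apply it to the grid starting at $t_l$ and the pattern $\Sigma\cap(l,\infty)$. The resulting solution satisfies \eqref{fb} for $t\ge t_{l+1}$ and stays within $C\tau^{1/2}$ of $Z_*$. Let $l\to-\infty$ outside $\Sigma$. By parabolic H\"older estimates, a subsequence converges locally uniformly to an element of $\K$. The relations \eqref{code} pass to the limit, which proves (a).

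The number of patterns in $\{1,\dots,k\}$ is a Fibonacci number and is at least $\phi^k$. If two patterns differ at $j$, then by \eqref{code} the values of $N|_S$ at time $j\tau$ differ by at least $\eps_0=\frac3{20}\kappa\tau g_*\J(\tau)$. This proves (b).

For (c), decrease $\sigma$ so that $C\sigma^{1/2}\le1$. Proposition \ref{prop:shoot} assigns a parameter in $[0,1]$ to each pattern in $\{1,\dots,k\}$, and two of these parameters satisfy $|\xi-\xi'|\le2\phi^{-k}$. The corresponding solutions are $O(\phi^{-k})$ apart at time $\tau$, and at least $\eps_0$ apart at some time $j\tau$ with $1\le j\le k$. By periodicity, $\eps_0\le CMe^{\Lambda k\tau}\phi^{-k}$ with $C$ independent of $k$. Now let $k\to\infty$.
\end{proof}

If $\Sigma$ is not eventually periodic, the solution in (a) does not approach any solution whose period is a multiple of $\tau$, since $m_k$ would then be asymptotically periodic.

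\subsection{Matching upper bounds}

\begin{theorem}\label{thm:upper}
Assume \eqref{H1}--\eqref{H2}, and let $L\ge1$ be a Lipschitz constant of $H$.
\begin{enumerate}[label={\rm(\alph*)}]
\item On any bounded $C^2$ domain and for any dosage $v(x,t)$, two solutions bounded by $M_0$ satisfy
\[ \|Z(t)-\tilde Z(t)\|\le4L^{2/3}e^{CL^{2/3}t}\|Z(0)-\tilde Z(0)\| .\]
\item Under \eqref{H3}, $\ent(v,H)\le CL^{2/3}$.
\end{enumerate}
The constants depend only on $\Omega$, the coefficients, $\bar v$ and, in {\rm(a)}, on $M_0$.
\end{theorem}
\begin{proof}
Write $Z-\tilde Z=(z,\zeta)$, where $\zeta=U-\tilde U$. Then
\begin{equation}\label{diff}
z_t-D\Delta z+z=f,\quad \|f\|\le C(\|z\|+\|\zeta\|),\qquad \zeta_t=d_4\Delta\zeta-k_2\zeta,\quad |d_4\nabla_\nu\zeta|\le\bar vL|z_1|\ \text{ on }S .
\end{equation}

(a) The Gaussian upper bound for the Neumann heat kernel gives
\[ \|\zeta(t)\|\le\|\zeta(0)\|+CL\int_0^t(t-s)^{-1/2}\|z(s)\|\,ds .\]
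Let $X$ and $V$ be the suprema over $[0,t]$ of $e^{-\Lambda s}\|z(s)\|$ and $L^{-2/3}e^{-\Lambda s}\|\zeta(s)\|$. Then
\[ X\le\|z(0)\|+C\Lambda^{-1}(X+L^{2/3}V),\qquad V\le L^{-2/3}\|\zeta(0)\|+CL^{1/3}\Lambda^{-1/2}X .\]
If $\Lambda$ is a large multiple of $L^{2/3}$, we get $X+V\le2(\|z(0)\|+\|\zeta(0)\|)$, and (a) follows.

\medskip
(b) By comparison, the elements of $\K$ are bounded by a constant independent of $H$. Their values at time $0$ therefore form a precompact set in $C(\bar\Omega)^4$. For a small $c>0$, put $\tau=cL^{-2/3}$ and fix a finite $c$-net of $\bar\Omega$. The \emph{observation} of a solution at time $t$ is the vector formed by $\tau^{-1}N|_S$, $U|_S$ and the values of $(N,T,I)$ on the net.

We claim that the following holds for a suitable $c$ independent of $L$. Let two elements of $\K$ be within $\tau\eps$ at time $0$, and let their observations be within $\eps$ at the times $0,\tau,\dots,k\tau$, where $k\ge1$. Then
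\begin{equation}\label{claim}
X:=\sup_{[0,(k+1)\tau]}(\|z\|+\|\zeta\|)\le C\eps,\qquad V:=\tau^{-1}\sup_{[0,(k+1)\tau]}\big|z_1|_S\big|\le C\eps .
\end{equation}

Indeed, the initial values contribute at most $\tau\eps$ to the Duhamel formulas for \eqref{diff}. Every time in $[0,(k+1)\tau]$ is within $\tau$ of an observation time. So \eqref{holder} and the maximum principle give
\[ \|\zeta\|\le C\eps+CL\tau^{3/2}V=C\eps+Cc^{3/2}V .\]
The Duhamel integral for $z$ is $\frac12$-H\"older in $x$ and $t$ with constant $CX$, whence
\[ \|z\|\le C\eps+Cc^{1/2}X .\]
For $t\in[(j-1)\tau,(j+1)\tau]$ with $1\le j\le k$, split this integral at the time $\max\{(j-2)\tau,0\}$. The later part is $O(\tau X)$. The earlier part has a second time derivative bounded by $CX\int_\tau^\infty s^{-2}ds=CX/\tau$. Hence, on this interval, $z_1|_S$ is within $C\tau(\eps+X)$ of an affine function of $t$. Since $|z_1|\le\tau\eps$ on $S$ at the times $(j-1)\tau$ and $j\tau$, we conclude that
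\[ V\le C(\eps+X). \]
The constants in these three inequalities do not depend on $c$, so \eqref{claim} follows for small $c$.

Now divide $\K$ into finitely many classes, in each of which any two elements satisfy the assumptions of the claim with $k=1$. By \eqref{claim}, the observations at time $(k+1)\tau$ within a class of generation $k$ form a set of diameter at most $C\eps$, in a space whose dimension is independent of $L$. So the class splits into at most $C'$ classes of generation $k+1$, with $C'$ independent of $L$, $\eps$ and $k$. A class of generation $k$ has diameter at most $C\eps$ in $L^\infty(\Omega\times(0,(k+1)\tau))$. Therefore $\ent(v,H)\le\tau^{-1}\log C'$.
\end{proof}

Taking $\tau=(\delta/c_*)^{2/3}$ in Theorem \ref{thm:chaos}, we obtain the exact order.

\begin{corollary}\label{cor}
Assume \eqref{H1}--\eqref{H3}, and suppose that there is a regular threshold state. Fix $\bar v\ge5g_*/\theta$ and $L_0>1$. There are $c,C>0$ such that, for all small $\delta$ and all switches of width $\delta$ with $H'\le L_0/\delta$,
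\[ c\,\delta^{-2/3}\le\sup\big\{\ent(v,H):\ v\text{ periodic},\ 0\le v\le\bar v\big\}\le C\delta^{-2/3}. \]
Likewise, the rate $CL^{2/3}$ in Theorem \ref{thm:upper}{\rm(a)} cannot be replaced by $o(L^{2/3})$, whatever the prefactor.
\end{corollary}

\subsection{Nonuniqueness for the Heaviside switch}

When $\delta=0$ the pulses may be arbitrarily short, and infinitely many choices can be made in finite time. In this subsection \eqref{fb} is replaced by
\begin{equation}\label{ideal}
g=v\,\mathbf 1_{\{N>a_0\}} .
\end{equation}

\begin{theorem}\label{thm:ideal}
Assume \eqref{H1} and \eqref{H3}, and let $Z_*$ be any threshold state; one exists under \eqref{tox}. Let $v$ be the dosage \eqref{dose} on $(0,1)$ with $t_k=(1+\sigma)^k$, $k\le0$, where $\sigma$ is given by Lemma \ref{lem:rec}. Then every pattern $\Sigma$ of negative integers is realized by a solution of \eqref{sys}, \eqref{ideal} on $(0,1)$ with $Z(0)=Z_*$. In particular, this problem has a continuum of solutions. For each solution constructed, $N|_S=a_0$ at most once in each pulse, so the value given to the Heaviside function at $0$ is irrelevant.
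\end{theorem}
\begin{proof}
Continue the grid beyond $t=1$ with steps $\sigma$. For a negative $l\notin\Sigma$, choose a smooth switch of width $\delta_l\le\kappa\tau_lh_l/40$, and apply Proposition \ref{prop:shoot} to the $\sigma$-grid starting at $t_l$. Extend the resulting solution to $[0,t_l]$ by $Z_*$, with flux $g_*$. It satisfies \eqref{code} for $l\le k<0$.

The fluxes are bounded by $5g_*/\theta$, so these solutions are uniformly bounded and equicontinuous on $\bar\Omega\times[0,1]$. Along a sequence $l\to-\infty$, the solutions converge uniformly and the fluxes converge weakly-$*$. The limit solves \eqref{sys} with $Z(0)=Z_*$ and a flux $0\le g\le v$. Since $\delta_l\to0$, we have $g=v$ a.e.\ on $\{y>0\}$ and $g=0$ a.e.\ on $\{y<0\}$. The relations \eqref{code}, Lemma \ref{lem:rec}(i) and the integrated form of Lemma \ref{lem:rec}(ii) all pass to the limit.

To obtain \eqref{ideal}, it remains to show that $y$ has at most one zero in each $P_k$. If $k\in\Sigma$, then $y<0$ on $P_k$ by (i). Let $k\notin\Sigma$. By (ii), $y$ is strictly decreasing on the subinterval of $P_k$ where $m(t)\ge\frac1{10}$. Let $t'$ be the first time at which $m=\frac15$. Then $y(t')\ge0$, for otherwise $m$ would be constant near $t'$. Since $m'\le5/(\theta\tau_k)$, the passage of $m$ from $\frac1{10}$ to $\frac15$ takes a time of at least $\theta\tau_k/50$. If $m(t)\le\frac1{10}$, integrating (ii) from $t$ to $t'$ therefore gives
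\[ y(t)\ge y(t')+\kappa h_k\theta^{1/2}\tau_k\big(\tfrac1{1500}-10^{-4}\big)>0 .\]
This completes the proof.
\end{proof}

\section{Conclusion}\label{sec4}

We have found three limits to the theory of \cite{MTY24}, all of which appear with constant coefficients on a ball. Under a periodic dosage the maximal attractor can be chaotic, so its existence cannot in general be strengthened to convergence to a cycle. The rate in the continuous dependence estimate can grow like $\delta^{-2/3}$, and for switches of slope $O(1/\delta)$ it grows no faster. At $\delta=0$ the map from dosages to solutions, on which the optimal control problem is based, is no longer single-valued. The examples use short, frequent pulses, and we make no claim about clinical schedules. The entropy of nonradial solutions and the long-time behavior near threshold states which are not regular remain open.

\appendix
\section{Proof of Lemma \ref{lem:surface}}\label{appA}

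\emph{Step 1. High frequencies.} Let $\ell=R-|x|$, and let $\mu\to\infty$ in a closed subsector of $\re\mu>0$. The asymptotics of modified Bessel functions give
\[ \psi_\mu=e^{-\mu\ell}\big(1+O(\ell+|\mu|^{-1})\big)\quad\text{for }\ell\le R/2,\qquad \nabla_\nu\psi_\mu=\mu+O(1), \]
and $\psi_\mu$ is exponentially small for $\ell\ge R/2$. Put $\mu^2=(\lambda+k_2)/d_4$ and $\mu'^2=\lambda/d_1$. The Laplace transform of $J$ is $(d_4\nabla_\nu\psi_\mu)^{-1}\sim(d_4\lambda)^{-1/2}$. Since $J$ is monotone, Karamata's Tauberian theorem gives \eqref{J}.

Let $\lambda\to\infty$ in a sector $|\arg\lambda|\le\vartheta$, $\vartheta\in(\pi/2,\pi)$, in which the resolvent of $D\Delta$ is $O(|\lambda|^{-1})$. By Green's identity,
\begin{equation}\label{green}
\big[(\lambda-d_1\Delta)^{-1}\psi_\mu\big]\Big|_S=\frac{\int_\Omega\psi_\mu\psi_{\mu'}\,dx}{d_1|S|\,\nabla_\nu\psi_{\mu'}}=\frac{1+O(|\lambda|^{-1/2})}{d_1\mu'(\mu+\mu')} .
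\end{equation}
Moreover, $(\lambda-\A)^{-1}=(\lambda-D\Delta)^{-1}+O(|\lambda|^{-2})$ and $\|(\bb_1-\bb_1|_S)\psi_\mu\|=O(|\lambda|^{-1/2})$. Therefore
\[ \Gamma(\lambda):=\kappa^{-1}(\lambda+1)G(\lambda)=1+O(|\lambda|^{-1/2}). \]
Thus $\Gamma-1$ and $\Gamma^{-1}-1$ are analytic and $O((1+|\lambda|)^{-1/2})$ in a sector of half-angle greater than $\pi/2$ with a real vertex. For a regular state the vertex can be taken negative. Inverting along the boundary of this sector, we see that these functions are the Laplace transforms of kernels $W_1,W_2$ with $|W_i(t)|\le Ct^{-1/2}e^{-ct}$ for $t<\bar t$. In both cases we also have
\begin{equation}\label{semi}
\|e^{t\A}\|+t\|\A e^{t\A}\|\le Ce^{-ct},\qquad 0<t<\bar t .
\end{equation}

\emph{Step 2. The nonlinear part.} Write $Z-Z_*=(z,\zeta)$. The maximum principle gives $\|\zeta(t)\|\le|w|_t$. Applied to time differences and combined with \eqref{holder}, it also shows that $\zeta$ is $\frac12$-H\"older in time, with a constant depending only on $\bar v$ and the state. Next,
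\[ z_t=\A z-\bb\zeta+Q,\qquad z(0)=0, \]
where the Taylor remainder $Q$ vanishes to second order in $(z,\zeta)$. If $\eta$ is small, \eqref{semi} and a continuity argument give $\|z(t)\|\le C|w|_t$, and $z$ is $\frac12$-H\"older in time with constant $C|w|_t$. Hence, for $s,s'\le t$,
\[ \|Q(s)-Q(s')\|\le C\min\big\{|w|_t^2,\ |w|_t|s-s'|^{1/2}\big\}\le C|w|_t^{3/2}|s-s'|^{1/4}. \]
Write $y=y_L+y_Q$, where $y_Q$ is the first component on $S$ of $\int_0^te^{(t-s)\A}Q(s)ds$. This integral is $C^1$ in time, with derivative
\[ e^{t\A}Q(t)+\int_0^t\A e^{(t-s)\A}\big(Q(s)-Q(t)\big)ds .\]
It follows that
\begin{equation}\label{yQ}
|y_Q|_t+|y_Q'|_t\le C|w|_t^{3/2}.
\end{equation}

\emph{Step 3. The linear part.} In terms of Laplace transforms, $\hat\zeta=\hat w\psi_\mu$ and $\hat y_L=-G\hat w$. By Step 1,
\[ y_L'+y_L=-\kappa(w+W_1*w),\qquad y_L'+\kappa w=-y_L-W_2*(y_L'+y_L). \]
The first identity shows that $y_L$ is $C^1$ and $|y_L'|_t\le C|w|_t$. In the second, write $W_2$ as the sum of a function in $C_c^1(0,\bar t)$ and a function with small norm in $L^1(0,\bar t)$. In the convolution with the smooth part, integrate by parts to remove the derivative from $y_L$. This gives
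\[ |y_L'(t)+\kappa w(t)|\le\tfrac\eps2|w|_t+C_\eps|y_L|_t .\]
Together with \eqref{yQ}, this proves the lemma once $\eta$ is small enough in terms of $\eps$. \qed

\section{Proof of Lemma \ref{lem:states}}\label{appB}

\emph{Step 1. Existence.} Put $T=0$. For a constant flux $g\ge0$, the steady drug concentration $U$ is $g$ times a fixed positive radial function. The steady equation for $N$ is a logistic Neumann problem. It has at most one positive solution, and its maximal nonnegative solution $N^g$ is radial and continuous in $g$ (see \cite{CC03}). We have $N^0=1/b_1$ and
\[ r_1b_1\max N^g\le\big(r_1-a_3(1-e^{-\min U})\big)^+ .\]
By \eqref{tox}, $N^g<a_0$ for large $g$. Hence $N^{g_*}|_S=a_0$ for some $g_*>0$. A radial $I_*>0$ is obtained by monotone iteration between $0$ and a large constant.

If $c_2=c_3=c_4=0$ and $r_2>a_2$, we may instead take for $T_*$ the positive solution of its logistic equation, which satisfies $T_*\ge(1-a_2/r_2)/b_2$, and then find $I_*$ in the same way.

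\medskip
\emph{Step 2. A criterion for regularity.} Fix $R_0>0$, a constant lower triangular matrix $\BB^\circ$ with negative diagonal, and a constant vector $\bb^\circ$ with $\bb_1^\circ>0$. We claim that there is $\eps>0$ such that a threshold state on a ball of radius $R\le R_0$ is regular if $\|\BB-\BB^\circ\|+\|\bb-\bb^\circ\|<\eps$.

Let $\re\lambda\ge0$. The bound $\|\lambda(\lambda-\Delta)^{-1}\|\le C$, $\lambda\ne0$, is invariant under dilations of the ball. By triangularity, $\|(\lambda-D\Delta-\BB^\circ)^{-1}\|\le C/(1+|\lambda|)$ uniformly in $R$. The same then holds for $\A$ if $\eps$ is small. Also $\|\psi_\mu\|\le1$, because $|\psi_\mu|^2$ is subharmonic. Thus $|G-G^\circ|\le C\eps/(1+|\lambda|)$, where $G^\circ$ is formed with $\BB^\circ$ and $\bb^\circ$. It suffices to show that $|G^\circ|\ge c/(1+|\lambda|)$ uniformly in $R\le R_0$.

Put $\omega=R^2(\lambda-\BB^\circ_{11})$ and $\omega'=R^2(\lambda+k_2)$. Rescaling, and expanding in the eigenfunctions of the unit ball, we find
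\[ G^\circ(\lambda)=\frac{\bb_1^\circ\,\Phi(\omega,\omega')}{\lambda-\BB^\circ_{11}},\qquad
\Phi(\omega,\omega')=\frac{\displaystyle\gamma_0+\sum_{j\ge1}\frac{\gamma_j\,\omega\omega'}{(\omega+d_1\lambda_j)(\omega'+d_4\lambda_j)}}{\displaystyle\gamma_0+\sum_{j\ge1}\frac{\gamma_j\,\omega'}{\omega'+d_4\lambda_j}} .\]
The pairs $(\omega,\omega')$ lie in the closed set where $\re\omega,\re\omega'\ge0$ and $\omega-\omega'$ belongs to a fixed compact real interval. On this set both series converge locally uniformly, since $\sum_{j\ge1}\gamma_j/\lambda_j<\infty$.

If $\omega$ and $\omega'$ are real, the numerator and the denominator are positive. Otherwise, divide the numerator by $\omega\omega'$ and the denominator by $\omega'$. In each resulting sum, the imaginary parts of all terms have the same sign, and they are nonzero for $j\ge1$. So $\Phi$ is continuous and has no zeros. By the computation \eqref{green}, it tends to $\sqrt{d_4}/(\sqrt{d_1}+\sqrt{d_4})$ at infinity. Hence $|\Phi|\ge c$, and the claim follows.

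\medskip
\emph{Step 3. The two regimes.} Consider either kind of state from Step 1. As $R\to0$, the functions $N_*,T_*,I_*$ and their Laplacians remain bounded, so their oscillations are $O(R^2)$. Also $U_*/(U_*|_S)\to1$ uniformly. Integrating the equations over $\Omega$ and using \eqref{tox}, we see that $Z_*$ tends uniformly to a constant zero of the first three reaction terms, with
\[ N=a_0,\qquad a_3(1-e^{-U})=r_1(1-b_1a_0). \]
As $a_0\to1/b_1$ with $R$ fixed, the inequality in Step 1 forces $g_*\to0$, so $U_*\to0$. Evaluating the equations at maximum and minimum points, we again find that $Z_*$ tends uniformly to a constant zero of the reaction terms.

In both regimes the limit of $\BB$ is lower triangular, with the negative diagonal entries
\[ -r_1b_1N,\qquad -r_2b_2T,\qquad -r_3b_3I-s_0/I, \]
the second of which is deleted when $T_*=0$. The limit of $\bb_1$ is positive. So Step 2 applies.

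Finally, take such a regular state with $T_*>0$ and $c_2=c_3=c_4=0$. Regard the steady equations and the condition $N|_S=a_0$ as a system for $(N,T,I,g)$. Its linearization is invertible, because $\A$ is invertible and $G(0)\neq0$. By the implicit function theorem, the state persists for small positive $c_2,c_3,c_4$, and it still satisfies the criterion of Step 2. \qed

\end{document}
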